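# A Short Proof of the Sequence Length Bound for the Dyadic Closure Method

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Erdős, Steel, Székely, and Warnow bounded the number of sites from which their dyadic closure method recovers a binary tree under the Neyman 2-state model, when the mutation probabilities lie in an interval $[f,g]\subset(0,\frac12)$. We give a short proof of their theorem, for the same method and with the same bound. The combinatorial part is one descent: the split of a quartet of large diameter follows, by a single inference, from the splits of two smaller quartets. The probabilistic part is one application of Hoeffding's inequality. We also reprove that, for fixed $f$ and $g$, polylogarithmic length suffices for almost all trees under the uniform distribution.

## 1. INTRODUCTION

Evolutionary trees are estimated from sequences of limited length, so it matters how quickly the required length grows with the number $n$ of species. Erdős, Steel, Székely, and Warnow [8] showed that this growth can be controlled by the *depth* of the tree, which may be far smaller than its diameter. Their main result [8, Theorem 9] concerns a binary tree $T$ under the Neyman 2-state model, with mutation probabilities in $[f,g]\subset(0,\frac12)$. It states that the dyadic closure method recovers $T$ from $k$ sites with probability $1-o(1)$ whenever

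$$k>\frac{C\log n}{\bigl(1-\sqrt{1-2f}\bigr)^2\,(1-2g)^{4\,\mathrm{depth}(T)+6}},\tag{1}$$

where $C$ is an absolute constant.

The proof in [8] chooses a representative quartet for each internal edge. It passes to weighted trees to show that these quartets define $T$ and can be suitably ordered, and a further induction shows that they generate all valid splits. The probability of an error is then estimated quartet by quartet.

We prove the same theorem, with any $C>16$, without these steps. Given a quartet of large diameter, we take a fifth leaf near the middle of its longest path and substitute it for either end of that path. The two resulting quartets are smaller, and one inference rule recovers the original split from theirs. Two lines of inequalities then show that all the quartets we need are estimated correctly at once. The proof uses no result of [8]. Its only outside ingredients are Hoeffding's inequality and the elementary fact that a tree is determined by the set of all its quartet splits.

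The closest precursor is the earlier paper [7] of the same authors, which established that splits of small diameter generate all the others. We claim neither that principle nor the general idea of reducing a quartet through a fifth leaf. The point here is that a direct descent reaches exactly the diameter $2\,\mathrm{depth}(T)+3$ required by (1). The descent resembles Rips's argument for contracting the Rips complex of a hyperbolic group (see [3]). Controlling all short distances on a single event is standard in work on distorted metrics [4, 13, 14].

Section 2 fixes terminology, and Section 3 contains the descent. Section 4 recalls the method, and Section 5.1 completes the proof of (1). Section 5.2, which that proof does not need, treats random trees. There we give a short proof that the depth is $O(\log\log n)$ with high probability under the uniform distribution. We also show that the corresponding assertion of [8] for the Yule–Harding distribution is incorrect.

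## 2. DEFINITIONS

**Notation.** We write $\mathbb P$ for probability, $\mathbb E$ for expectation, and $\log$ for the natural logarithm.

**(I) Trees.** Throughout, $T$ is an unrooted tree with leaves $1,\dots,n$, where $n\ge4$, whose internal vertices have degree 3. We write $P(u,v)$ for the path from $u$ to $v$, and $\mathrm{dist}(u,v)$ for its number of edges. The *branches* at an internal vertex $m$ are the three components of $T-m$.

An edge is *internal* if neither end is a leaf. Deleting such an edge leaves two subtrees, each rooted at one of its ends. In each subtree, measure the distance from the root to the nearest leaf. The largest value obtained, over all internal edges, is $\mathrm{depth}(T)$. A branch at $m$ is either a single leaf or one of these subtrees, so

$$\text{every branch at } m \text{ contains a leaf within distance } \mathrm{depth}(T)+1 \text{ of } m.\tag{2}$$

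**(II) Quartets.** A *quartet* is a set of four leaves. Its *diameter* is the largest distance between two of them. A *split* $ab|cd$ is an unordered partition of a quartet into two pairs. It is *valid* if some edge of $T$ separates $a,b$ from $c,d$. Each quartet has exactly one valid split, and $Q(T)$ denotes the set of valid splits.

It is classical that $Q(T)$ determines $T$ (see [1]). Indeed, leaves $a,b$ form a *cherry*, meaning that they have a common neighbor, exactly when $ab|cd$ is valid for all other leaves $c,d$. One can then delete $a$ and use induction.

**(III) The Neyman 2-state model.** Each edge $e$ has a mutation probability $p(e)\in(0,\frac12)$. At each of $k$ independent sites, a fixed leaf receives a uniform state in $\{0,1\}$. The state then changes across each edge $e$ with probability $p(e)$, independently of the other edges. Let $h^{ij}$ be the proportion of sites at which leaves $i$ and $j$ differ, and put

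$$s_{ij}=1-2h^{ij},\qquad \theta_{ij}=\prod_{e\in P(i,j)}\bigl(1-2p(e)\bigr).$$

At a given site, assign an edge the sign $-1$ if the state changes across it, and $+1$ otherwise. Then $s_{ij}$ is the average, over the sites, of the product of the signs along $P(i,j)$. It is therefore a mean of $k$ independent variables with values in $[-1,1]$ and expectation $\theta_{ij}$. For any such mean and any $\varepsilon>0$, Hoeffding's inequality [12] states that

$$\mathbb P\bigl[\,|s_{ij}-\theta_{ij}|\ge\varepsilon\,\bigr]\le 2e^{-k\varepsilon^2/2}.\tag{3}$$

**(IV) The four-point method.** Given a quartet, this method returns the splits $ab|cd$ that minimize $\delta_{ab}+\delta_{cd}$, where $\delta_{ij}=-\frac12\log s_{ij}$ is the corrected distance. Equivalently, it returns the splits that maximize $s_{ab}s_{cd}$. If one of the six values $s_{ij}$ is not positive, the corrected distance is undefined, and the output for that quartet may be fixed by any convention.

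## 3. DYADIC INFERENCE FROM QUARTETS OF SMALL DIAMETER

### 3.1. The Rules

The *dyadic closure* $\mathrm{cl}(Q)$ of a set $Q$ of splits is the smallest set containing $Q$ that is closed under the following rules of Dekker [5], in which $a,b,c,d,e$ are distinct leaves:

$$ab|cd,\ \ ac|de\quad\Longrightarrow\quad ab|ce,\ \ ab|de,\ \ bc|de,\tag{4}$$

$$ab|cd,\ \ ab|ce\quad\Longrightarrow\quad ab|de.\tag{5}$$

Both rules preserve validity. The binary tree induced by five leaves has two disjoint cherries, and a split is valid exactly when one of its pairs is a cherry of that tree. The premises of (4) force $ab$ and $de$ to be the cherries, and those of (5) force $ab$ to be one. Thus $Q\subseteq Q(T)$ implies $\mathrm{cl}(Q)\subseteq Q(T)$.

### 3.2. The Descent

The following statement is also a consequence of [8, Lemma 2]. We prove it directly.

**Lemma 1.** *If $Q\subseteq Q(T)$ contains the valid split of every quartet of diameter at most $2\,\mathrm{depth}(T)+3$, then $\mathrm{cl}(Q)=Q(T)$.*

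*Proof.* Put $r=\mathrm{depth}(T)+1$. Suppose that the valid split of some quartet $q$ is not in $\mathrm{cl}(Q)$. Choose $q$ with the least diameter $D$ and, subject to this, with the fewest pairs at distance $D$. Let $u,v$ be such a pair. Since $D\ge 2r+2$, some vertex $m$ of $P(u,v)$ is at distance greater than $r$ from both $u$ and $v$.

Let $x\notin q$ be any leaf within distance $r$ of $m$. For each $z\in q$, the vertex $m$ lies on $P(u,z)$ or on $P(v,z)$. In the first case

$$\mathrm{dist}(x,z)\le r+\mathrm{dist}(m,z)<\mathrm{dist}(u,m)+\mathrm{dist}(m,z)=\mathrm{dist}(u,z)\le D,$$

and the second case is symmetric. So substituting $x$ for $u$, or for $v$, removes a pair at distance $D$ from $q$ and creates only pairs at smaller distance. By the choice of $q$, *the valid splits of both new quartets lie in $\mathrm{cl}(Q)$.* We now use (2) to choose $x$ in a suitable branch at $m$.

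*Case 1. One of $u,v$, say $u$, is the only member of $q$ in its branch.* Choose $x$ in that branch. Then $x\ne u$, because $\mathrm{dist}(u,m)>r$, and so $x\notin q$. Write the valid split of $q$ as $ub|cd$, with the names chosen so that $v=b$ or $v=d$. The branch contains $u$ and $x$ but none of $b,c,d$, so $xb|cd$, $xu|cd$, and $xu|bc$ are valid. The splits of the two new quartets therefore give

$$\begin{aligned}
cd|xu,\ \ cd|xb\ &\Longrightarrow\ cd|ub &&\text{by (5), if } v=b,\\
xu|bc,\ \ xb|cd\ &\Longrightarrow\ ub|cd &&\text{by (4), if } v=d.
\end{aligned}$$

*Case 2. The branch of $u$ contains a second member $a$ of $q$, and the branch of $v$ contains a second member $b$.* The valid split of $q$ is then $au|bv$. Choose $x$ in the third branch, which contains no member of $q$. The splits of the two new quartets give

$$au|xb,\ \ ax|bv\ \Longrightarrow\ au|bv\qquad\text{by (4).}$$

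In both cases the valid split of $q$ lies in $\mathrm{cl}(Q)$, a contradiction. ∎

## 4. THE DYADIC CLOSURE METHOD

We recall the method of [8]. For a real number $w$, apply the four-point method to every quartet whose six values $h^{ij}$ are all at most $w$. Let $Q_w$ be the set of splits returned. Both $Q_w$ and $\mathrm{cl}(Q_w)$ increase with $w$.

**Dyadic Closure Method (DCM).** Perform a binary search over the sorted list of the values $h^{ij}$. At the current value $w$, compute $\mathrm{cl}(Q_w)$.

- If it contains two different splits of some quartet, continue among the smaller values.
- Otherwise, if it contains no split of some quartet, continue among the larger values.
- Otherwise, return the binary tree whose set of valid splits is $\mathrm{cl}(Q_w)$.

If the list is exhausted, report failure.

It is shown in [8] that the tree in the third alternative always exists. We do not need this, since below that alternative arises only when $\mathrm{cl}(Q_w)=Q(T)$. The next lemma is the monotonicity observation of [8].

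**Lemma 2.** *If $\mathrm{cl}(Q_{w^*})=Q(T)$ for some real $w^*$, then DCM returns $T$.*

*Proof.* Lowering $w^*$ to the largest listed value not exceeding it leaves the nonempty set $Q_{w^*}$ unchanged, so we may assume that $w^*$ is listed. If $w\le w^*$, then $\mathrm{cl}(Q_w)\subseteq Q(T)$, and the search returns $T$ or moves to larger values. If $w\ge w^*$, then $\mathrm{cl}(Q_w)\supseteq Q(T)$, and it returns $T$ or moves to smaller values. At $w^*$ itself it returns $T$. So the search never discards $w^*$, and it ends by returning $T$. ∎

## 5. PERFORMANCE UNDER THE NEYMAN 2-STATE MODEL

### 5.1. The Sequence Length Bound

We can now prove the main theorem of [8], with an explicit error probability.

**Theorem 1.** *Let $k$ sites evolve on a binary tree $T$ with $n$ leaves under the Neyman 2-state model. Assume that $0<f\le p(e)\le g<\frac12$ for every edge $e$, where $f$ and $g$ may depend on $n$, and put $\lambda=(1-2g)^{2\,\mathrm{depth}(T)+3}$. Then*

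$$\mathbb P[\text{DCM does not return }T]\le n^2e^{-kf^2\lambda^2/2}.\tag{6}$$

*In particular, if (1) holds with a constant $C>16$, then DCM returns $T$ with probability at least $1-n^{2-C/8}=1-o(1)$.*

*Proof.* By (3) and a union bound over the $\binom n2$ pairs, with probability at least $1-n^2e^{-kf^2\lambda^2/2}$ we have

$$|s_{ij}-\theta_{ij}|<f\lambda\qquad\text{for all } i\ne j.\tag{7}$$

Assume (7). Call a pair $i,j$ *close* if $s_{ij}\ge(1-f)\lambda$, and define $w$ by $1-2w=(1-f)\lambda$. The quartets used to form $Q_w$ are exactly those whose six pairs are all close.

If $\mathrm{dist}(i,j)\le2\,\mathrm{depth}(T)+3$, then $\theta_{ij}\ge\lambda$, so the pair is close by (7). Hence every quartet of diameter at most $2\,\mathrm{depth}(T)+3$ is used.

Next we show that every quartet used contributes exactly its valid split. For a close pair, (7) gives $(1-f)\,|s_{ij}-\theta_{ij}|<fs_{ij}$, that is,

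$$(1-2f)\,s_{ij}<(1-f)\,\theta_{ij}<s_{ij}.\tag{8}$$

Let $ab|cd$ be the valid split of a quartet that is used. Together, $P(a,c)$ and $P(b,d)$ cover each edge of $P(a,b)$ and $P(c,d)$ once, and each edge of the path joining these two paths twice. The joining path has at least one edge, so $\theta_{ac}\theta_{bd}\le(1-2f)^2\theta_{ab}\theta_{cd}$. With (8), this gives

$$s_{ac}s_{bd}<\frac{(1-f)^2}{(1-2f)^2}\,\theta_{ac}\theta_{bd}\le(1-f)^2\,\theta_{ab}\theta_{cd}<s_{ab}s_{cd}.$$

Likewise $s_{ad}s_{bc}<s_{ab}s_{cd}$, so the four-point method returns $ab|cd$ alone.

Thus $\mathrm{cl}(Q_w)=Q(T)$ by Lemma 1, and DCM returns $T$ by Lemma 2. This proves (6). Finally, $1-\sqrt{1-2f}\le2f$, so (1) implies $kf^2\lambda^2/2>(C/8)\log n$. ∎

### 5.2. The Depth of Random Trees

To apply Theorem 1 to almost all trees, we need a bound on the typical depth. Part (i) below sharpens the bound $(2+o(1))\log_2\log_2(2n)$ of [8, Theorem 10(i)]. Much finer results are known for the rooted analogue of depth, the maximum protection number [11].

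Part (ii) concerns the *Yule–Harding* tree. Starting from a single root, one repeatedly gives two children to a uniformly chosen leaf. When there are $n$ leaves, they are labeled at random and the root is suppressed. The statement is a weak form of known results on the saturation level of random binary search trees (see [15]), and its proof is the usual first moment argument. We include it because it contradicts [8, Theorem 10(ii)], which asserts a depth of order $\log\log n$.

**Theorem 2.**

*(i) If $T$ is uniform among binary trees on $n\ge4$ labeled leaves, then $\mathrm{depth}(T)\le\log_2\log_2n+4$ with probability at least $1-8/n$.*

*(ii) If $T$ is a Yule–Harding tree on $n\ge32$ leaves, then $\mathrm{depth}(T)>\frac15\log_2n-1$ with probability at least $1-n^{-1/10}$.*

*Proof.* (i) Fix a leaf $i$. Delete it, root the tree at its neighbor, order each pair of children by an independent fair coin, and forget the labels. The result is a uniform plane binary tree with $n-1$ leaves, since each such tree arises from $(n-1)!$ equally likely outcomes. These trees have $L=2n-3$ vertices, and their number is the Catalan number

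$$\frac1{n-1}\binom{2n-4}{n-2}\ge\frac{2^{2n-4}}{(n-1)(2n-3)}\ge\frac{2^L}{4n^2}.$$

Read the vertices level by level, from left to right, writing 1 for an internal vertex and 0 for a leaf. The resulting word determines the plane tree. At most $L\,2^{L-\ell}$ binary words of length $L$ contain $\ell$ consecutive ones. So the word for $i$ contains such a run with probability at most $8n^32^{-\ell}$.

Suppose that $\mathrm{depth}(T)>t$ for an integer $t\ge0$. Then some subtree cut off by an internal edge has no leaf within distance $t$ of its root. Its level $t$ consists of $2^t$ internal vertices, and these are consecutive in the word for any leaf $i$ outside the subtree. Summing over $i$ gives

$$\mathbb P[\mathrm{depth}(T)>t]\le8n^4\,2^{-2^t}.$$

Now take $t=\lceil\log_2(5\log_2n)\rceil$, which is at most $\log_2\log_2n+4$.

(ii) When the growing rooted tree has $j$ leaves, let $W_j$ be the sum of $4^{-\mathrm{level}(x)}$ over its leaves $x$. Thus $W_1=1$. Giving a leaf two children halves its contribution, so

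$$\mathbb E[W_n]=\prod_{j=1}^{n-1}\Bigl(1-\frac1{2j}\Bigr)\le\exp\Bigl(-\frac12\sum_{j=1}^{n-1}\frac1j\Bigr)\le n^{-1/2}.$$

A leaf at level at most $\frac15\log_2n$ forces $W_n\ge n^{-2/5}$. By Markov's inequality, this has probability at most $n^{-1/10}$. If there is no such leaf, the edge created by suppressing the root is internal, and both its ends are at distance greater than $\frac15\log_2n-1$ from every leaf. ∎

Substituting part (i) into (1) gives the following.

**Corollary.** *Fix $0<f\le g<\frac12$. There is a constant $K=K(f,g)$ such that, for all but a fraction $8/n$ of the binary trees on $n$ labeled leaves, and for any mutation probabilities in $[f,g]$, DCM recovers the tree under the Neyman 2-state model with probability $1-o(1)$ whenever*

$$k\ge K(\log n)^{1+4\log_2(1/(1-2g))}.$$

For Yule–Harding trees with fixed $f$ and $g$, part (ii) shows that the right side of (1) is, with high probability, at least a positive power of $n$. The corresponding polylogarithmic entry in [8, Table 1] therefore does not follow from (1). Theorem 1 is unaffected.

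### 5.3. Comparison with Other Analyses

Lemma 1 takes the place of Lemmas 1 and 2 of [8] and their four claims. Those lemmas also show that $n-3$ well-chosen splits generate $Q(T)$. We do not reprove this, and Theorem 1 has no use for it, because $Q_w$ supplies the splits of all quartets of small diameter. Inequality (8) and the display after it replace Lemma 5 and Theorem 8 of [8]. The single event (7) replaces the four kinds of events in the proof of Theorem 9 there.

Other sufficient conditions for $\mathrm{cl}(Q)=Q(T)$ appear in [2, 6], and representative quartets have recently been extended to level-1 networks [10]. Depth-dependent length bounds are also known for other reconstruction algorithms, for example those of [4, 9, 14, 16]. Some of these are faster than DCM or tolerate very short and very deep edges. They come with their own procedures for assembling the tree, each with its own proof of correctness.

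## 6. SUMMARY

The bound of Erdős, Steel, Székely, and Warnow rests on two facts. First, the valid split of a quartet of diameter greater than $2\,\mathrm{depth}(T)+3$ follows from those of two smaller quartets. Second, if every $s_{ij}$ is within $f\lambda$ of its expectation, one threshold admits all the remaining quartets and no incorrect split. The binary search then returns the true tree.
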